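# The information capacity of timescales in multilayer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the layers of a network evolve on different timescales, timescale separation predicts which layers share information, but not how much they can share. We study this question for stationary Langevin networks with additive noise, driven by Gaussian source layers. For any directed graph of layers and any timescales, we bound the equal-time mutual information between the sources and each other layer. The bound holds for all nonlinear couplings that satisfy mild moment conditions. It is a water-filling formula in which power is replaced by the rate of phase-space contraction, which equals $M/\tau$ for $M$ leaky nodes with timescale $\tau$ and no self-coupling. The bound is the exact supremum once each receiving layer has five nodes per source variable, and it is approached by linear couplings, which may have to be large. As the layers widen at fixed ratios of their rates, a single network approaches the capacities of all layers at once. We also obtain the two-layer capacity for closed loops at given covariance when the receiver is at least as wide as the source, the capacity of one self-coupled node reading a smooth nonlinear source, and an upper bound for birth-and-death receivers with bounded production rates and no self-regulation.

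## I. INTRODUCTION

Cells, neural circuits and ecosystems contain variables that relax at very different speeds. Grouping the variables by speed turns such a system into a multilayer network with one timescale per layer. A basic question is how much one layer can know about another, given only the wiring between the layers and their timescales.

Nicoletti and Busiello approached this question through the equal-time mutual information, first for jump processes [1] and then for Gaussian processes [2]. At fixed couplings and infinitely separated timescales, they found three principles. Direct interactions, from fast to slow layers, create no information by themselves. Feedback interactions, from slow to fast layers, do create it. This information then spreads along minimal propagation paths. Later work extended the expansion to nonlinear Langevin equations [3], compared nonlinear encoding schemes [4], and treated information rates [5]. These results describe a given dynamics. They leave open how much information an architecture can carry, and whether strong or nonlinear couplings can overcome an unfavorable ordering of timescales.

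Known limits of this kind concern special dynamics or other resources. Equal-time information has been computed and optimized in linear biochemical motifs [6], and bounded in cascades with a prescribed first reaction [7]. Learning rates are limited by dissipation and by transfer entropy [8–10]. Stationary information flows constrain molecular fluctuations [11,12]. The number of functions of its input that a reservoir can reconstruct is limited by its size [13]. We are not aware of an earlier determination of the largest information compatible with a given graph and given timescales.

In this work, we determine this quantity for Gaussian sources, additive noise and sufficiently wide receiving layers (Theorem 1). Each layer has a rate, its size divided by its timescale, which it can divide among the modes of the sources upstream. The rates of all layers between a source and a receiver add up. No nonlinear coupling exceeds the resulting capacity, and linear couplings approach it. As a consequence, the first principle holds uniformly over couplings. The restriction to minimal propagation paths does not, since large couplings can carry information across an arbitrarily slow relay. Theorems 2–4 treat closed loops, nonlinear sources and discrete receivers.

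Our upper bounds combine two known tools: a stationary identity for the Fisher information [14] and the Stam–Gross inequality [15]. Related identities appear in filtering [16] and in the study of Lyapunov exponents [17]. Our constructions borrow the use of generic linear combinations from network coding [18].

## II. METHODS

### A. Nonlinear processes on multilayer networks

Let $\mathcal G$ be a directed graph on $N$ layers, possibly with cycles. Layer $\mu$ has $M_\mu$ nodes, and its state obeys

$$dx_\mu=b_\mu(x)\,dt+\sqrt{2D_\mu}\,dB_\mu. \tag{1}$$

The $B_\mu$ are independent Brownian motions and the matrices $D_\mu$ are constant and positive definite. The drift $b_\mu$ is locally Lipschitz and depends only on layer $\mu$ and its parents in $\mathcal G$.

We call the network *admissible* if it has a stationary state in which $|x|^2$, $|b|^2$ and each $|\nabla_\mu\cdot b_\mu|$ have finite averages. Brackets denote averages in this state. The *contraction rate* of a layer is

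$$\kappa_\mu=-\langle\nabla_\mu\cdot b_\mu\rangle .$$

A layer is *leaky*, with timescale $\tau_\mu$, if

$$b_\mu^i(x)=\frac{-x_\mu^i+F_\mu^i(x)}{\tau_\mu},\qquad F_\mu^i\text{ independent of }x_\mu^i. \tag{2}$$

Linear $F$ gives the model of Ref. [2], and sigmoidal $F$ gives a recurrent neural network without self-connections. Whatever $F$ is, the contraction rate of a leaky layer equals

$$\Lambda_\mu=M_\mu/\tau_\mu .$$

### B. Sources and receivers

We fix a set of layers without incoming edges and call them *sources*. The other layers are *receivers*. Unless stated otherwise, the sources have stable linear drifts. We collect their $n$ variables in a vector $X$, and write $X_V$ for the variables of a set $V$ of sources.

Mutual information, measured here in nats, is unchanged by invertible linear maps within a layer. We can therefore choose coordinates in each source such that

$$dX=WX\,dt+\sqrt2\,dB,\qquad S=\langle XX^T\rangle=\operatorname{diag}(T_1,\dots,T_n).$$

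The matrix $W$ is block diagonal over the sources, and $WS+SW^T=-2\mathbb I$. We call these coordinates *modes*, and write $k\in V$ if mode $k$ belongs to a source in $V$.

The Lyapunov equation gives $W_{kk}=-1/T_k$, so $T_k$ is the initial decay time of the autocorrelation of mode $k$. For a leaky source with one node, $T_1$ is its timescale. Detailed balance is not assumed.

### C. Fisher information and a sum rule for timescales

Call a set $A$ of layers *closed* if it contains the parents of all its members. Let $p_A$ be the stationary density of these layers, and for $\mu\in A$ let

$$J_\mu^A=\big\langle(\nabla_\mu\log p_A)(\nabla_\mu\log p_A)^T\big\rangle .$$

**Lemma 1.** *In an admissible network, every closed set $A$ satisfies*

$$\sum_{\mu\in A}\operatorname{tr}(D_\mu J_\mu^A)=\sum_{\mu\in A}\kappa_\mu. \tag{3}$$

*If $A'\subseteq A$ is closed and $\mu\in A'$, then $J_\mu^{A'}\preceq J_\mu^A$.*

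**Lemma 2.** *Let $(\xi,y)$ have joint density $p$, with $y$ continuous or discrete. Suppose that $\xi$ has covariance $\operatorname{diag}(T_k)$ and that $J=\langle(\nabla_\xi\log p)(\nabla_\xi\log p)^T\rangle$ is finite. Then $q_k=J_{kk}-1/T_k\ge0$, and*

$$I(\xi;y)\le\frac12\sum_k\log(1+T_kq_k).$$

Both lemmas follow from Refs. [14,15], as shown in Appendix A.

## III. RESULTS

### A. Capacity of a multilayer network

Consider first a one-node source with timescale $\tau_1$ that drives one leaky layer. Lemma 1 bounds the Fisher information along the source variable by $1/\tau_1+M_2/\tau_2$. Lemma 2 then gives

$$I(x_1;x_2)\le\frac12\log\Big(1+M_2\frac{\tau_1}{\tau_2}\Big). \tag{4}$$

Neither the couplings nor the noise strengths appear in this bound.

On a general graph, we say that a receiver $\mu$ *lies on a route* from a source $s$ to a receiver $\nu$ if $\mu$ is reachable from $s$ and $\nu$ is reachable from $\mu$. The case $\mu=\nu$ is included.

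An *allocation for $\nu$* is a family of numbers $\lambda_{\mu k}\ge0$, indexed by receivers and modes, with $\sum_k\lambda_{\mu k}\le\Lambda_\mu$. We require $\lambda_{\mu k}=0$ unless $\mu$ lies on a route from the source of mode $k$ to $\nu$. Writing $q_k=\sum_\mu\lambda_{\mu k}$, we define

$$\mathcal C_\nu=\max_{\text{allocations for }\nu}\ \frac12\sum_{k=1}^n\log(1+T_kq_k). \tag{5}$$

**Theorem 1.** *Fix $\mathcal G$, the Gaussian sources, and the size, timescale and noise matrix of every receiver. Let $\eta>0$.*

*(a) Take any admissible network whose receivers satisfy $\kappa_\mu\le\Lambda_\mu$, for instance one with leaky receivers. For each receiver $\nu$ there is an allocation such that, for every set $V$ of sources,*

$$I(X_V;x_\nu)\le\frac12\sum_{k\in V}\log(1+T_kq_k). \tag{6}$$

*In particular, $I(X;x_\nu)\le\mathcal C_\nu$.*

*(b) Suppose that $M_\mu\ge5n$ for every receiver. For each $\nu$ and each allocation for $\nu$, there is a stable network with linear leaky receivers in which, for every $V$, $I(X_V;x_\nu)$ is at least the right side of Eq. (6) minus $\eta$. Hence $\mathcal C_\nu$ is the supremum of $I(X;x_\nu)$ over the networks in (a).*

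*(c) Let $0<\theta<1$, and let $\Lambda_{\min}$ be the smallest $\Lambda_\mu$ among the receivers. Suppose that every receiver has*

$$M_\mu\ge2nN+\frac{n\Lambda_\mu}{\theta\Lambda_{\min}} .$$

*Then there is one stable network with linear leaky receivers in which $I(X;x_\nu)\ge(1-\theta)\,\mathcal C_\nu-\eta$ for all receivers $\nu$ simultaneously.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. Together, (a) and (b) give the full trade-off between the amounts of information that one layer can hold about different sources. For receivers of equal width $M$ and fixed timescale ratios, (c) applies with $\theta=O(1/M)$.

### B. Feedback and direct interactions

For a list $T=(T_k)$ and a rate $\Lambda\ge0$, define

$$C(T;\Lambda)=\max_{q_k\ge0,\ \sum_kq_k\le\Lambda}\ \frac12\sum_k\log(1+T_kq_k). \tag{7}$$

This is the capacity of parallel Gaussian channels with gains $T_k$ and total power $\Lambda$. The optimum is the water-filling solution $q_k=\max(0,\ell-1/T_k)$, with $\ell$ fixed by the constraint [19].

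With one source layer, Eq. (5) becomes

$$\mathcal C_\nu=C\Big(T;\sum_{\mu\text{ on a route to }\nu}\frac{M_\mu}{\tau_\mu}\Big). \tag{8}$$

Since $C(T;\Lambda)\le\frac12\Lambda\max_kT_k$, we obtain a uniform version of the first principle of Ref. [2]: *(i) layers that are slow compared with a source hold little information about it, whatever the couplings.* Here slow means that the sum in Eq. (8) is much smaller than $1/\max_kT_k$. The number of nodes therefore matters as much as their timescale.

At large $\Lambda$, $C(T;\Lambda)=\frac n2\log\Lambda+O(1)$. This quantifies the second principle: *(ii) the capacity of a feedback interaction grows by half a bit per source mode for each doubling of the receiver's speed.*

For a one-node source, Eq. (4) is approached without any fine tuning.

**Corollary 1.** *Let a one-node source drive a linear leaky layer whose drift matrix is stable and forms a controllable pair with the input vector. As the input vector is scaled to infinity, the information converges to the right side of Eq. (4).*

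Controllability is generic. At strong input, almost every stable choice of intra-layer weights thus gives the same information, and no nonlinear leaky layer of the same size and timescale gives more.

### C. Information propagation across layers

Equation (8) contains a sum over the layers on a route, where one might have expected a minimum. This gives the third principle for optimized couplings: *(iii) the rates of all layers on routes from a source to a receiver add, regardless of their order.*

Consider the motif $2\to3\to1$ of Ref. [2], with $\tau_1\ll\tau_2\ll\tau_3$ and with fixed widths as in Theorem 1(b). At fixed couplings, the information that layers 3 and 1 hold about layer 2 vanishes in the separation limit. Theorem 1 shows that these two zeros differ in nature. The capacity of layer 3 tends to zero, whereas that of layer 1 diverges. The slow relay integrates the signal, and a sufficiently strong downstream circuit can differentiate it again. This is consistent with data processing, because equal-time states along a cascade need not form a Markov chain [7].

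Part (c) goes beyond a division of resources. Take a source with two modes, $T_1>T_2$, that drives two relays, each with rate $\Lambda=1/T_2-1/T_1$. Let both relays drive a third receiver of negligible rate. To reach its own capacity, each relay must use the allocation $(\Lambda,0)$. The third receiver instead needs the total allocation $(3\Lambda/2,\Lambda/2)$. No fixed assignment of rates to modes serves all three layers, yet sufficiently wide layers approach all three capacities together. In our construction the relays carry faint traces of the second mode, which become readable when their states are combined.

### D. Closed loops and the edge of stability

We now drop the distinction between sources and receivers. Let $\Sigma_\mu$ be the stationary covariance of layer $\mu$ in the coupled network. Let $T_\mu=(T_{\mu k})$ list the eigenvalues of $D_\mu^{-1}\Sigma_\mu$, and let $\bar T_\mu$ be their geometric mean. Write $I_\mu$ for the information between layer $\mu$ and all other layers together.

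**Theorem 2.** *(a) Every admissible network with total contraction rate $\Lambda=\sum_\mu\kappa_\mu$ satisfies*

$$I_\mu\le C\Big(T_\mu;\ \Lambda-\sum_k\frac1{T_{\mu k}}\Big),\qquad \sum_\mu\frac{M_\mu}{\bar T_\mu}\,e^{2I_\mu/M_\mu}\le\Lambda. \tag{9}$$

*(b) Consider two layers coupled in both directions, with $M_2\ge M_1$ and $D_2$ proportional to the identity. Fix $\tau_2$ and any intra-layer drift matrix $W_1$, stable or not, and put $\Lambda=-\operatorname{tr}W_1+M_2/\tau_2$. For any $\Sigma_1\succ0$ with $\sum_k1/T_{1k}<\Lambda$, the first bound for $I_1$ is approached by stable linear networks with this $W_1$, this $\Sigma_1$ and a leaky second layer.*

The proof is in Appendix C. The first bound is nondecreasing in each $T_{\mu k}$. Thus, closing the loop between a Gaussian source and one receiver cannot raise the capacity unless it increases the variance of the source in some direction.

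By the second bound, at fixed sizes, noise and contraction rates, the information between two layers can diverge only if the fluctuations of both diverge. This supports the special role of the source layer seen numerically in Ref. [2] for the motif $3\to1\to2$. However close the relay, layer 1, comes to instability, Eq. (8) keeps the information about layer 3 bounded. When layer 3 approaches instability, some $T_k$ diverges, and so does the capacity.

### E. Nonlinear sources and discrete receivers

Let $X$ now be one source layer with a smooth nonlinear drift, admissible on its own, with noise matrix $D$ and stationary density $\pi$. A *readout* is a finite family of smooth positive functions $w_j(x)$ that sum to one and are constant outside a compact set. Let $I(w)$ be the information between $X$ and a label drawn with probabilities $w_j(X)$. Define

$$\mathcal F(w)=\sum_j\Big\langle\frac{\nabla w_j\cdot D\nabla w_j}{w_j}\Big\rangle,\qquad C_\pi(\Lambda)=\sup\{I(w):\mathcal F(w)\le\Lambda\}.$$

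Let $T_{\rm LS}\in(0,\infty]$ be the best constant in the logarithmic Sobolev inequality

$$\langle f\log f\rangle\le\frac{T_{\rm LS}}2\Big\langle\frac{\nabla f\cdot D\nabla f}{f}\Big\rangle, \tag{10}$$

for smooth positive $f$ that are constant outside a compact set and have $\langle f\rangle=1$.

**Theorem 3.** *Let $\Lambda>0$.*

*(a) In an admissible network, if the layers on routes from $X$ to $\nu$ have total contraction rate at most $\Lambda$, then $I(X;x_\nu)\le C_\pi(\Lambda)$.*

*(b) This bound is approached by a single nonlinear node driven by $X$, with self-coupling allowed and contraction rate at most $\Lambda$.*

*(c) We have $\sup_{\Lambda>0}C_\pi(\Lambda)/\Lambda=\lim_{\Lambda\to0}C_\pi(\Lambda)/\Lambda=T_{\rm LS}/2$.*

The proof is in Appendix D. By (c), principle (i) holds with a bound linear in $\Lambda$ exactly when the source obeys a logarithmic Sobolev inequality. For a Gaussian source, Theorems 1 and 3 together give $C_\pi(\Lambda)=C(T;\Lambda)$. Nonlinearity does not raise this capacity, but it lets one node reach it for any number of modes.

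The upper bound also applies to chemical networks similar to those in Ref. [1].

**Theorem 4.** *Let a Gaussian source $X$ drive finitely many species with copy numbers $y_i$. Species $i$ is produced one molecule at a time, at a bounded continuous rate $f_i(X,y)$ that does not depend on $y_i$. Each of its molecules decays at rate $1/\tau_i$. Then, at stationarity,*

$$I(X;y)\le C\Big(T;\sum_i1/\tau_i\Big).$$

The proof is in Appendix E. The limit is set by the molecular lifetimes, however large the copy numbers are.

## IV. DISCUSSIONS

We have shown that timescales limit equal-time information in the way that power limits communication. For Gaussian sources and sufficiently wide layers, the exact limit is Eq. (5). The graph enters only through the sets of layers that lie on routes, and the sources enter only through the times $T_k$.

The upper bounds hold at every coupling strength, but the constructions may need large and finely tuned weights. Our relays also oscillate rapidly. This is allowed in the model of Ref. [2], where $\tau_\mu$ fixes the leak of each node and does not limit the frequencies produced by interactions. The theory of minimal propagation paths and the present one thus describe different regimes: fixed couplings and optimized couplings.

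Several questions remain open. We have not determined the capacity under a bound on gain or dissipation, or for narrow layers on a general graph. With several sources, Theorem 1(c) optimizes the total information of each receiver, and does not describe conflicting demands for different sources. Multiplicative noise is also outside our proofs.

## Appendix A: Proof of the upper bounds

*Proof of Lemma 1.* We use the following result [14]. Suppose that a probability measure on $\mathbb R^d$ satisfies $\langle|b|^2\rangle<\infty$ and $\langle\Delta\phi+b\cdot\nabla\phi\rangle=0$ for all $\phi\in C_c^\infty$. Then it has a density $p$ with $\sqrt p\in H^1$, and $\nabla\log p$ is the orthogonal projection of $b$, in $L^2(p)$, onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$.

The layers in $A$ obey an autonomous equation. A linear change of coordinates in each layer makes $D_\mu=\mathbb I$ without changing either side of Eq. (3). The projection property then gives

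$$\langle|\nabla\log p_A|^2\rangle=\int b\cdot\nabla p_A=-\langle\nabla\cdot b\rangle .$$

The integration by parts is justified by cutoffs $\chi(x/R)$, since $bp_A$, $b\cdot\nabla p_A$ and $p_A\nabla\cdot b$ are integrable.

Integrating $\nabla_\mu p_A$ over the layers outside $A'$ shows that $\nabla_\mu\log p_{A'}$ is the conditional expectation of $\nabla_\mu\log p_A$ given $x_{A'}$. Jensen's inequality gives the second claim. ∎

*Proof of Lemma 2.* Integration by parts gives $\langle(\xi-\langle\xi\rangle)(\nabla_\xi\log p)^T\rangle=-\mathbb I$. The Cauchy–Schwarz inequality then gives $J\succeq\operatorname{diag}(1/T_k)$.

After a linear change of variables, the Stam–Gross inequality [15] reads as follows. For any $P\succ0$, a density $f$ on $\mathbb R^d$ with finite second moment and Fisher matrix $J_f$ has differential entropy

$$h(f)\ge\tfrac12\log\det(2\pi eP)-\tfrac12\big[\operatorname{tr}(PJ_f)-d\big].$$

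Apply this to $p(\xi|y)$ with $P=J^{-1}$, and average over $y$. The conditional Fisher matrices average to $J$, so $h(\xi|y)\ge\frac12\log\det(2\pi eJ^{-1})$. Also, $h(\xi)\le\frac12\sum_k\log(2\pi eT_k)$. Subtracting and using Hadamard's inequality, $\det J\le\prod_kJ_{kk}$, proves the claim. ∎

*Proof of Theorem 1(a).* Let $A$ consist of all sources and all layers from which $\nu$ is reachable, including $\nu$. This set is closed. Put

$$q_k=\langle(\partial_k\log p_A)^2\rangle-1/T_k .$$

Lemma 2, with $\xi=X_V$ and $y$ the remaining variables of $A$, gives Eq. (6). It remains to show that $q$ comes from an allocation.

Let $R(V)$ be the set of receivers on routes from a source in $V$ to $\nu$. The set $A'=A\setminus(V\cup R(V))$ is closed, because a child in $A$ of a removed layer is also removed. Subtract Eq. (3) for $A'$ from Eq. (3) for $A$. Each layer of $A'$ contributes a nonnegative difference on the left, by Lemma 1, and each layer of $R(V)$ contributes a nonnegative term. The sources in $V$ have total contraction rate $\sum_{k\in V}1/T_k$. Therefore

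$$\sum_{k\in V}q_k\le\sum_{\mu\in R(V)}\kappa_\mu\le\sum_{\mu\in R(V)}\Lambda_\mu. \tag{A1}$$

Regard $q_k$ as the demand of mode $k$ and $\Lambda_\mu$ as the supply of receiver $\mu$. By Eq. (A1), the demand of any set of modes is at most the supply of the receivers allowed to serve it. The max-flow min-cut theorem gives an allocation with $\sum_\mu\lambda_{\mu k}=q_k$. ∎

## Appendix B: Explicit networks that approach capacity

We first design noiseless filters that read the sources directly. We then place them on the graph and restore the noise.

### 1. Filter banks

Let $Z$ be an $m\times m$ matrix with spectrum in the open right half-plane, and let $H$ be $m\times n$. Suppose that the rows $h_j(v)$ of $e^{-Zv}H$ are linearly independent functions of $v\ge0$. Put

$$G_{ij}=2\int_0^\infty h_i\cdot h_j\,dv,\qquad Q=H^TG^{-1}H .$$

**Lemma 3.** *The stationary solution of*

$$\dot y=-Zy+\big[ZH+H(W+2S^{-1})\big]X \tag{B1}$$

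*has the form $y=HX+\zeta$, where $\zeta\sim\mathcal N(0,G)$ is independent of the current value of $X$. Moreover, $\operatorname{tr}Q=\operatorname{tr}Z$.*

*Proof.* The variable $\zeta=y-HX$ obeys

$$d\zeta=(-Z\zeta+2HS^{-1}X)\,dt-\sqrt2\,H\,dB .$$

By Itô's formula, $E=\langle\zeta X^T\rangle$ satisfies $-ZE+2H+EW^T-2H=0$. Since $Z$ and $W$ have disjoint spectra, $E=0$. The covariance of $\zeta$ then solves $ZG+GZ^T=2HH^T$, whose unique solution is the matrix $G$ above. Multiplying by $G^{-1}$ and taking the trace gives the last claim. ∎

The trace identity is familiar from rational orthogonal bases [20]. Lemma 3 implies that $u=H^TG^{-1}y\in\mathbb R^n$ is a sufficient statistic for $X$, and that

$$I(X;u)=I(X;y)=\tfrac12\log\det(\mathbb I+SQ).$$

The matrix $Q$ depends only on the span of the $h_j$, since a change of basis sends $(H,G)$ to $(PH,PGP^T)$. Suppose that this span is $\bigoplus_ke_kE_k$, where $e_k$ are the unit vectors and the $E_k$ are spaces of scalar functions closed under differentiation. Applying the trace identity to each summand gives

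$$Q=\operatorname{diag}(Q_{kk}),\qquad Q_{kk}=-\operatorname{tr}\big(d/dv\,\big|_{E_k}\big). \tag{B2}$$

Below, $Z=\operatorname{diag}(z_j)$. Filter $j$ is then specified by a rate $z_j$ and a row $g_j$ of $H$, with $h_j=g_je^{-z_jv}$. Since $W$ and $S$ are block diagonal, this filter reads only the sources on which $g_j$ is supported.

### 2. Filters for one receiver

Fix an allocation for $\nu$. For every $\lambda_{\mu k}>0$, assign to layer $\mu$ one filter with $g=e_k$ and a rate slightly below $\lambda_{\mu k}$. Choose all rates distinct. By Eq. (B2), $Q$ is diagonal and $Q_{kk}$ is arbitrarily close to $q_k$. The modes are thus observed through independent channels, and

$$I(X_V;u)=\tfrac12\sum_{k\in V}\log(1+T_kQ_{kk}).$$

Each layer holds at most $n$ filters, whose rates sum to less than $\Lambda_\mu$.

### 3. Filters for all receivers at once

Put $\lambda=\theta\Lambda_{\min}/n$. Assign $m_\mu=\lceil\Lambda_\mu/\lambda\rceil-1$ filters to each receiver $\mu$ that is reachable from a source. For a small $\epsilon>0$, set

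$$z_j=\lambda+\epsilon c_j,\qquad g_j=\sum_k\epsilon^{a_k}\gamma_{jk}e_k .$$

The parameters are chosen as follows.

- The $c_j\in(0,1)$ are distinct.
- We set $\gamma_{jk}=0$ if the source of mode $k$ does not reach the layer of filter $j$. The other $\gamma_{jk}$ are nonzero and generic, in a sense specified below.
- Each $a_k$ is slightly larger than $1/(\lambda T_k)$, and no two of them differ by an integer.

For small $\epsilon$, the rates in layer $\mu$ sum to less than $\Lambda_\mu$.

Fix a receiver $\nu$ reachable from a source, since otherwise $\mathcal C_\nu=0$. Consider only the filters in layers from which $\nu$ is reachable. Expanding the exponential gives

$$h_j=\sum_{k}\sum_{m\ge0}U_{j,(k,m)}\,\epsilon^{a_k+m}f_{(k,m)},$$

where

$$U_{j,(k,m)}=\gamma_{jk}c_j^m,\qquad f_{(k,m)}(v)=e_k\frac{(-v)^m}{m!}e^{-\lambda v}.$$

The matrix $U$ has full row rank. Indeed, if $\sum_j\alpha_j\gamma_{jk}c_j^m=0$ for all $k$ and $m$, the Vandermonde determinant forces $\alpha_j\gamma_{jk}=0$ for all $j$ and $k$, so $\alpha=0$.

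Give column $(k,m)$ the weight $w_{(k,m)}=a_k+m$. All weights are distinct. Scan the columns by increasing weight, and keep each one that is independent of the lighter ones. This yields a basis $\mathcal B$.

If column $(k,m)$ is a combination of lighter columns, multiplication by $\operatorname{diag}(c_j)$ shows that the same holds for $(k,m+1)$. Hence $\mathcal B=\{(k,m):m<r_k\}$ for some integers $r_k\ge0$.

*The limit $\epsilon\to0$.* Let $U_{\mathcal B}$ be the square submatrix with columns in $\mathcal B$. By construction, $(U_{\mathcal B}^{-1}U)_{\beta\alpha}=0$ whenever column $\alpha$ is lighter than $\beta\in\mathcal B$. Therefore

$$\epsilon^{-w_\beta}\sum_j(U_{\mathcal B}^{-1})_{\beta j}h_j=f_\beta+\sum_{\alpha:\,w_\alpha>w_\beta}(U_{\mathcal B}^{-1}U)_{\beta\alpha}\,\epsilon^{w_\alpha-w_\beta}f_\alpha .$$

The entries of $U_{\mathcal B}^{-1}U$ are bounded, and $\|f_{(k,m)}\|_{L^2}\le\lambda^{-m-1/2}$. The last sum thus tends to zero, both in $L^2$ and at $v=0$. Since $Q$ does not depend on the basis, Eq. (B2) gives $Q\to\operatorname{diag}(\lambda r_k)$. The sufficient statistic $u_\nu$ of these filters satisfies

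$$\lim_{\epsilon\to0}I(X;u_\nu)=\frac12\sum_k\log(1+\lambda T_kr_k)\ge\frac12\sum_k\log\Big(1+\frac{r_k}{a_k}\Big)=\sum_{\beta\in\mathcal B}\frac12\log\Big(1+\frac1{w_\beta}\Big). \tag{B3}$$

*Optimality of $\mathcal B$.* Take an optimal allocation for $\nu$. In each layer $\mu$, label $\lceil(1-\theta)\lambda_{\mu k}/\lambda\rceil$ filters with mode $k$. There are enough filters, because these integers sum over $k$ to less than $(1-\theta)\Lambda_\mu/\lambda+n\le\Lambda_\mu/\lambda$. Let $r_k'\ge(1-\theta)q_k/\lambda$ be the total number of filters labeled $k$.

Consider the minor of $U$ on the labeled rows and the columns $\{(k,m):m<r_k'\}$. It is a polynomial in the free entries of $\gamma$. Setting $\gamma_{jk}=1$ when $j$ has label $k$, and zero otherwise, reduces it up to sign to a product of nonzero Vandermonde determinants. So the polynomial is not identically zero. There is one such polynomial for each $\nu$, and we choose $\gamma$ so that none vanishes. These columns are then independent.

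The last sum in Eq. (B3) adds a positive decreasing function of the weights. The greedy basis maximizes such a sum among all independent sets [21]. The limit in Eq. (B3) is therefore at least $\frac12\sum_k\log(1+r_k'/a_k)$.

By concavity, $\log(1+(1-\theta)t)\ge(1-\theta)\log(1+t)$. Taking each $a_k$ close enough to $1/(\lambda T_k)$, and then $\epsilon$ small, gives

$$I(X;u_\nu)\ge(1-\theta)\,\mathcal C_\nu-\eta/2\qquad\text{for every }\nu .$$

### 4. Placing the filters on the graph

Suppose for the moment that a layer can hold an exact copy of any linear combination of the variables it can read.

For each source, choose a tree directed away from it that spans the layers it reaches. Copy the source variables along this tree, and feed the filters from the local copies.

For each target $\nu$, choose a tree directed toward $\nu$ that spans the receivers from which $\nu$ is reachable. Each layer in this tree adds the contribution of its own filters to $u_\nu$ to the partial sums held by its predecessors, and holds a copy of the result. Layer $\nu$ then holds $u_\nu$.

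Each layer needs at most $2n$ scalar copies in part (b), and at most $nN$ in part (c). We implement a copy of a signal $\sigma$ by two nodes,

$$\dot y_1=-\delta y_1+\omega y_2,\qquad \dot y_2=-\delta y_2+\omega(\sigma-y_1).$$

The transfer function from $\sigma$ to $y_1$ is $\Psi_\omega(s)=\omega^2/[(s+\delta)^2+\omega^2]$. The width assumptions in (b) and (c) leave room for all filters and copies. Unused nodes simply decay at rate $\delta$. In each layer we choose $\delta>0$ so that the decay rates of all nodes sum to exactly $\Lambda_\mu$. Filters and copies are connected acyclically, so the network is stable.

We claim that, for a stable rational function $R(s)=O(|s|^{-2})$,

$$\int_{\mathbb R}|R(if)|^2\,|\Psi_\omega(if)-1|^2\,df\to0\qquad(\omega\to\infty). \tag{B4}$$

To see this, note that

$$|\Psi_\omega(if)|^2=\frac{\omega^4}{[\delta^2+(f-\omega)^2][\delta^2+(f+\omega)^2]} .$$

On $|f|\le\omega/2$ we have $|\Psi_\omega|\le4/3$ and $\Psi_\omega\to1$ pointwise, so dominated convergence applies. On the complement, $|R|^2=O(\omega^{-4})$ and $\int|\Psi_\omega|^2\le2\pi\omega^2/\delta$, so this region contributes $O(\omega^{-2})$.

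Now replace the exact copies by oscillators, one at a time. At each step, the transfer function from the source noise to an output changes by $R(\Psi_\omega-1)$, with $R$ stable and rational. Every signal path contains a factor $(s-W)^{-1}$ and a filter $(s+z_j)^{-1}$, so $R=O(|s|^{-2})$. By Eq. (B4), choosing the successive frequencies large enough brings every output arbitrarily close to $u_\nu$ in mean square.

### 5. Restoring the leak and the noise

Every real $M\times M$ matrix $K$ is orthogonally similar to a matrix with constant diagonal. Indeed, by continuity some unit vector $v$ has $v^TKv=\operatorname{tr}K/M$, and one continues by induction on its orthogonal complement.

Apply such a rotation within each receiver. The diagonal entries of its drift matrix become $-\Lambda_\mu/M_\mu=-1/\tau_\mu$, which is the form (2). The rotation adds no edges to $\mathcal G$.

Let $Y^0$ be the resulting noiseless state of the receivers. Multiply all couplings out of the sources by $\Gamma$, and add the prescribed noise. The state becomes $Y=\Gamma Y^0+Y^1$, where $Y^1$ does not depend on $\Gamma$. Hence $Y/\Gamma\to Y^0$ in mean square as $\Gamma\to\infty$.

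Mutual information is invariant under rescaling and lower semicontinuous under convergence in law. The losses in this step and the previous one can therefore be made arbitrarily small. This proves Theorem 1(b) and (c). ∎

*Proof of Corollary 1.* Let $-Z$ be the drift matrix of the receiver. For one mode, $W+2S^{-1}=1/\tau_1$, so any input vector has the form required by Eq. (B1), namely $(Z+1/\tau_1)H$. The pair $(Z,H)$ is controllable because the original pair is, so $G\succ0$. Lemma 3 gives $Q=\operatorname{tr}Z=M_2/\tau_2$. The limit $\Gamma\to\infty$ above gives the lower bound, and Eq. (4) gives the upper bound. ∎

## Appendix C: Closed loops

*Proof of Theorem 2(a).* In each layer, choose coordinates with $D_\mu=\mathbb I$ and $\Sigma_\mu=\operatorname{diag}(T_{\mu k})$. Let $j_{\mu k}$ be the diagonal entries of the Fisher matrix of the whole network. Lemmas 1 and 2 give

$$\sum_{\mu,k}j_{\mu k}=\Lambda,\qquad j_{\mu k}\ge\frac1{T_{\mu k}},\qquad I_\mu\le\frac12\sum_k\log(T_{\mu k}j_{\mu k}).$$

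Maximizing the last expression subject to $j_{\mu k}\ge1/T_{\mu k}$ and $\sum_kj_{\mu k}\le\Lambda$ gives the first bound, and shows that it is nondecreasing in each $T_{\mu k}$. The arithmetic–geometric mean inequality gives $\sum_kj_{\mu k}\ge M_\mu e^{2I_\mu/M_\mu}/\bar T_\mu$. Summing over $\mu$ gives the second bound. ∎

*Proof of Theorem 2(b).* Use the same coordinates in layer 1. Choose $q_k>0$ close to the water-filling optimum, with $\sum_k(1/T_{1k}+q_k)<\Lambda$. Take an $M_2\times M_1$ matrix $H$ with $H^TH=\operatorname{diag}(q_k)$, and put

$$P=\begin{pmatrix}\Sigma_1^{-1}+H^TH&-\beta H^T\\-\beta H&\beta^2\mathbb I\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&R\\-R^T&0\end{pmatrix},\qquad D=\begin{pmatrix}\mathbb I&0\\0&D_2\end{pmatrix}.$$

The Gaussian law with precision matrix $P$ has first marginal $\mathcal N(0,\Sigma_1)$ and mutual information $\frac12\sum_k\log(1+T_{1k}q_k)$. Choose $\beta>0$ so that $\operatorname{tr}(DP)=\Lambda$.

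We use the standard parametrization $K=-(D+\Omega)P$ of linear drifts [22]. It satisfies $KP^{-1}+P^{-1}K^T=-2D$, so $K$ is stable with stationary covariance $P^{-1}$. Its first diagonal block is

$$K_{11}=-\Sigma_1^{-1}-H^TH+\beta RH .$$

Since $H$ has full column rank, we can choose $R$ so that $K_{11}=W_1$. Finally, $\operatorname{tr}K=-\Lambda$ gives $\operatorname{tr}K_{22}=-M_2/\tau_2$. A rotation of layer 2 makes it leaky and leaves $D_2$ unchanged. ∎

## Appendix D: Nonlinear sources

The density $\pi$ is smooth and positive by elliptic regularity and the Harnack inequality. We also note that erasing the label of a readout with a fixed probability multiplies $I$ and $\mathcal F$ by the same factor.

*Proof of Theorem 3(a).* Define $A$ and $A'$ as in Appendix A, with $V$ the given source. Let $y$ collect the other variables of $A$. Applying Lemma 1 to $A$, to $A'$ and to the source alone gives

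$$\big\langle\nabla_x\log p(y|x)\cdot D\nabla_x\log p(y|x)\big\rangle\le\Lambda .$$

Here we used that $\nabla\log\pi$ is the conditional expectation of $\nabla_x\log p_A$ given $x$.

Partition the space of $y$ into finitely many cells, and let $w_j(x)$ be their conditional probabilities. By the Cauchy–Schwarz inequality, $\rho=(\sqrt{w_j})_j$ lies in $H^1(\pi)$ and $\mathcal F(w)\le\Lambda$. The supremum of $I(w)$ over partitions is $I(X;y)$. It remains to approximate $w$ by readouts.

The values of $\rho$ lie in the nonnegative part of the unit sphere, whose convex hull is compact and avoids the origin. Interpolate between $\rho$ and a constant positive unit vector outside a large ball. Then mollify, mix in a small amount of the same constant vector, and normalize. The first three operations stay in the convex hull, on which normalization is smooth. The squared components are therefore readouts whose square roots converge to $\rho$ in $H^1(\pi)$. Both $I$ and $\mathcal F$ converge, and a vanishing erasure probability restores $\mathcal F\le\Lambda$. ∎

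*Proof of Theorem 3(b).* By erasure, it suffices to treat a readout with $\mathcal F(w)<\Lambda$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal L$ be the Fokker–Planck operator of the source. For $L,d>0$, define

$$g(y|x)=\sum_jw_j(x)\varphi(y-jL),\qquad \psi_j=\pi^{-1}\mathcal L(\pi w_j).$$

Give the node $y$ the noise strength $d$ and the drift

$$b(x,y)=d\,\partial_y\log g+\frac1g\sum_j\psi_j(x)\Phi(y-jL).$$

Substitution shows that $\mathcal L(\pi g)-\partial_y(b\pi g)+d\,\partial_y^2(\pi g)=0$.

The $\psi_j$ are smooth, have compact support and sum to zero. The $w_j$ are bounded below. Gaussian tail bounds then show that the second term of $b$ is bounded; for large positive $y$, replace $\Phi$ by $\Phi-1$. It follows that $b$ and $\partial_yb$ are $O(1+|y|)$. The process does not explode, $\pi g$ is its stationary density, and the network is admissible.

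Lemma 1 and the Cauchy–Schwarz inequality bound the contraction rate of the node:

$$\kappa=\langle\nabla_x\log g\cdot D\nabla_x\log g\rangle+d\langle(\partial_y\log g)^2\rangle\le\mathcal F(w)+d .$$

This is below $\Lambda$ for small $d$. As $L\to\infty$, the label can be recovered from $y$ with vanishing error, so $I(X;y)\to I(w)$. Rescaling $y$ gives any prescribed noise strength without changing $\kappa$ or the information. ∎

*Proof of Theorem 3(c).* Apply Eq. (10) to $f=w_j/\langle w_j\rangle$, multiply by $\langle w_j\rangle$, and sum over $j$. This gives $I(w)\le T_{\rm LS}\mathcal F(w)/2$.

Conversely, take a nonconstant $f$ as in Eq. (10). For small $\epsilon$, the readout $(\epsilon f,1-\epsilon f)$ has

$$I\ge\epsilon\langle f\log f\rangle,\qquad \mathcal F=\epsilon\langle\nabla f\cdot D\nabla f/f\rangle+O(\epsilon^2).$$

Letting $\epsilon\to0$ and optimizing over $f$ gives $\liminf_{\Lambda\to0}C_\pi(\Lambda)/\Lambda\ge T_{\rm LS}/2$. ∎

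## Appendix E: Birth-and-death receivers

*Proof of Theorem 4.* Put $\Lambda=\sum_i1/\tau_i$. Given the path of $X$ on $[0,t]$, the copy numbers form a Markov chain with some transition kernel $P$. At any state, the sum of the incoming rates minus the sum of the outgoing rates is

$$\sum_i\Big[f_i\mathbf 1_{y_i\ge1}+\frac{y_i+1}{\tau_i}-f_i-\frac{y_i}{\tau_i}\Big]\le\Lambda .$$

This inflow rate [23] plays the role of the contraction rate. The function $e^{\Lambda t}$ is thus a supersolution of the forward equation, so $\sum_yP(y,y')\le e^{\Lambda t}$. For a law $r$ with finite entropy $H(r)$, Jensen's inequality gives

$$H(r)-H(rP)\le\log\sum_{y,y'}P(y,y')\,(rP)(y')\le\Lambda t .$$

The stationary copy numbers have finite means, and hence finite entropy. Since the source is autonomous and the state is stationary, $H(y_0|X_{[0,t]})=H(y_0|X_0)=H(y_t|X_t)$. Therefore

$$I(y_t;X_0|X_t)\le H(y_t|X_t)-H(y_t|X_{[0,t]})\le\Lambda t. \tag{E1}$$

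The residual $\zeta=X_0-Se^{W^Tt}S^{-1}X_t$ is Gaussian and independent of $X_t$. Its covariance is $2t\,\mathbb I+O(t^2)$, and $Se^{W^Tt}S^{-1}=\mathbb I-t(W+2S^{-1})+O(t^2)$.

Let $\phi(x,y)$ be a vector field that is smooth in $x$ and compactly supported in $(x,y)$. Evaluate it at $(X_t,y_t)$. The variational formula for relative entropy and Eq. (E1) give

$$\Lambda t\ge\langle\phi\cdot\zeta\rangle-t\langle|\phi|^2\rangle+O(t^2).$$

By Itô's formula, $\langle\phi\cdot(X_t-X_0)\rangle=t\langle\phi\cdot WX+2\nabla_x\cdot\phi\rangle+o(t)$. Dividing by $t$ and letting $t\to0$, we obtain

$$\Lambda\ge2\langle\phi\cdot S^{-1}X-\nabla_x\cdot\phi\rangle-\langle|\phi|^2\rangle .$$

By the Riesz representation theorem, the weak gradient $\nabla_x\log p$ exists and satisfies $\langle|\nabla_x\log p+S^{-1}X|^2\rangle\le\Lambda$. The left side equals $\sum_k(J_{kk}-1/T_k)$. Lemma 2 completes the proof. ∎

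## References

[1] G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X **14**, 021007 (2024).

[2] G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, J. Phys. Complex. **5**, 045004 (2024).

[3] G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, J. Stat. Mech. (2025) 124004.

[4] G. Nicoletti and D. M. Busiello, Multiscale nonlinear integration drives accurate encoding of input information, arXiv:2411.11710.

[5] A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.

[6] F. Tostevin and P. R. ten Wolde, Mutual information in time-varying biochemical systems, Phys. Rev. E **81**, 061917 (2010).

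[7] R. Fan and A. Hilfinger, Characterizing the non-monotonic behavior of mutual information along biochemical reaction cascades, arXiv:2309.10162.

[8] J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X **4**, 031015 (2014).

[9] D. Hartich, A. C. Barato, and U. Seifert, Sensory capacity: an information theoretical measure of the performance of a sensor, Phys. Rev. E **93**, 022116 (2016).

[10] K. Matsumoto, S.-i. Sasa, and A. Dechant, Learning rate matrix and information-thermodynamic trade-off relation, arXiv:2504.09981.

[11] R. Ripsman, B. Kell, and A. Hilfinger, Using stationary information flows to prove kinetic uncertainty relations in biochemical control systems, arXiv:2512.20887.

[12] D. F. Anderson, Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks, arXiv:2605.15401.

[13] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Information processing capacity of dynamical systems, Sci. Rep. **2**, 514 (2012).

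[14] V. I. Bogachev and M. Röckner, J. Funct. Anal. **133**, 168 (1995); V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (AMS, 2015), Sec. 3.1.

[15] A. J. Stam, Inf. Control **2**, 101 (1959); L. Gross, Amer. J. Math. **97**, 1061 (1975).

[16] E. Mayer-Wolf and M. Zakai, On a formula relating the Shannon information to the Fisher information for the filtering problem, in *Filtering and Control of Random Processes* (Springer, 1984).

[17] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, Invent. Math. **227**, 429 (2022).

[18] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, IEEE Trans. Inf. Theory **46**, 1204 (2000); T. Ho *et al.*, IEEE Trans. Inf. Theory **52**, 4413 (2006).

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[20] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg (eds.), *Modelling and Identification with Rational Orthogonal Basis Functions* (Springer, 2005).

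[21] J. Edmonds, Matroids and the greedy algorithm, Math. Program. **1**, 127 (1971).

[22] C. Kwon, P. Ao, and D. J. Thouless, Proc. Natl. Acad. Sci. USA **102**, 13029 (2005).

[23] M. Baiesi and G. Falasco, Phys. Rev. E **92**, 042162 (2015).
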